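# A Staircase of Scaling Exponents from One Slow Processor in Parallel Discrete-Event Simulations

Claude

*Autonomous unpublished manuscript*

**In a conservative parallel discrete-event simulation, each processing element (PE) can be given a fixed random partner, consulted with probability $p$, to keep the virtual times together. We ask whether this scheme tolerates one slow PE. For a ring of $N$ PEs with one site each and any $0<p<1$, we prove that slowing a single PE takes the system through infinitely many transitions. For every sufficiently large integer $k$ there is an interval of speeds in which, for almost all pairings, the long-time range of the virtual times is $N^{1-1/k}$ up to logarithmic factors. These intervals accumulate at a nonzero speed, below which the exponent is 1. For $p=1$, the mean-square width stays bounded at every speed.**

A large parallel machine will almost always contain a processing element (PE) that runs more slowly than the rest. This matters in parallel discrete-event simulation (PDES), where each PE keeps its own simulated (virtual) time and, in conservative schemes, waits for its neighbors to preserve causality [1, 2]. A slow PE limits the rate of progress. It also lets distant PEs run ahead, and these must store their measurements until the slowest catches up. Here we show that weak random synchronization links need not keep this lead under control, and that its growth with the number of PEs can follow an infinite sequence of distinct power laws.

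For identical PEs on a ring, the virtual time horizon exhibits Kardar-Parisi-Zhang roughening [3]. Korniss, Novotny, Guclu, Toroczkai, and Rikvold [4] proposed that each PE occasionally also wait for a fixed random partner. Coarse-graining and simulations indicated that this adds a linear restoring force and makes the width finite. Later work examined the resulting landscapes [5], their extremes [6], the linearized equation [7], and other networks [8]. Partners redrawn at every attempt had been studied earlier [9]. Without random links, a single defect is known to change the large-scale behavior of a growing surface [10, 11]. A linear restoring force suggests that the links would confine its effect to a bounded dent. To our knowledge, this has not been examined.

Consider an even number $N$ of PEs on a ring, each carrying one site. As in [5], the partners $r(i)$ form a uniformly random perfect matching. The virtual times $\tau_i(t)$ start as independent exponential variables of mean one, and each update adds another such variable. At parallel step $t$, PE $i$ may update if $\tau_i\le\min\{\tau_{i-1},\tau_{i+1}\}$. With probability $p$, independently at each attempt, it also requires $\tau_i\le\tau_{r(i)}$.

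We change only PE 0, which has *speed* $\sigma\in(0,1]$. Once permitted to update, it finishes with probability $\sigma$ in each step, and $\tau_0$ changes when it finishes. The range and the squared width of the horizon are
$$\Delta(t)=\max_i\tau_i(t)-\min_i\tau_i(t),\qquad w^2(t)=\frac1N\sum_i[\tau_i(t)-\bar\tau(t)]^2,$$
where $\bar\tau$ is the mean virtual time. "For almost all matchings" means with probability tending to one as $N\to\infty$.

**Theorem 1.** *Fix $0<p<1$. There are an integer $k_0\ge2$ and speeds $1>\sigma_{k_0-1}>\sigma_{k_0}>\cdots$, with limit $\sigma_\infty>0$, that have the following property. Suppose that $\sigma_k<\sigma<\sigma_{k-1}$ with $k\ge k_0$, or that $0<\sigma<\sigma_\infty$ and $k=\infty$. Then there is $C=C(p,\sigma)$ such that, for almost all matchings and every $t\ge N^4$,*
$$\frac{N^{1-1/k}}{(\log N)^{C}}\le\Delta(t)\le N^{1-1/k}(\log N)^{C},\qquad w^2(t)\ge\frac{N^{2-3/k}}{(\log N)^{C}}\tag{1}$$
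*with probability at least $1-N^{-10}$ over the dynamics.*

**Theorem 2.** *Let $p=1$. There is an absolute constant $C$ such that, for almost all matchings, $\langle w^2(t)\rangle\le C$ for every $\sigma\in(0,1]$ and every $t$.*

The mechanism is that a weak link saturates. A PE that is ahead of its partner loses a fraction $p$ of its attempts, however large its lead. The slow PE holds back an interval of $m$ PEs, whose partners are scattered around the ring. One of these partners alone is not slowed enough to matter, but $k$ of them close together form a second bottleneck, where $k$ depends on $\sigma$. The expected number of such clusters is about $N(m/N)^k$, so the interval grows to $m\approx N^{1-1/k}$ before the links take effect.

The same counting governs threshold contagion on a cycle with random ties, where Eckles *et al.* [12] obtained the scale $\sqrt N$ for threshold two. There the threshold is part of the rule. Here it emerges from the dynamics, and the main difficulty is to show that the rest of the network cannot slow itself to the same pace (Lemmas 3 and 4).

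We begin by exchanging the roles of virtual time and parallel steps. The events at each site form a unit-rate Poisson process in virtual time $s$, which we now simply call time. The *height* $h_i(s)$ is the step in which PE $i$ completes its last event in $[0,s]$, with $h_i(0)=0$. Thus $\tau_i(t)=\min\{s:h_i(s)>t\}$, and lagging PEs are high.

Give each event independent marks $G$ and $D$, with $\mathbb P(G\ge j)=p^j$ and $\mathbb P(D\ge j)=(1-\sigma)^j$. Here $G$ counts the initial attempts that call for a check of the partner, and $D$ counts the extra steps taken by the slow PE. Put $H=\max\{h_{i-1},h_i,h_{i+1}\}$. An event at $i$ is first attempted in step $H+1$, and checks succeed from step $h_{r(i)}+1$ on. The event therefore sets
$$h_i\leftarrow H+1+\min\{G,(h_{r(i)}-H)_+\}+D\,\mathbf 1_{i=0}.\tag{2}$$
We call the minimum the *link term*. The rule is monotone in all heights. For $p=0$ and $\sigma=1$ it is ballistic deposition [13, 14].

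*Proof of Theorem 2.* For $p=1$ we have $G=\infty$. Let $i,j$ be ring neighbors or partners. The minimum of $\tau_i(t)$ and $\tau_j(t)$ is the first time that $\max\{h_i,h_j\}>t$, and so is a stopping time. The other height first exceeds $t$ exactly at the next event at its site. Hence $|\tau_i(t)-\tau_j(t)|$ is exponential with mean one. Summing over the $3N/2$ edges, the Poincaré inequality gives $\langle w^2\rangle\le3/\lambda_2$, where $\lambda_2$ is the spectral gap of the network Laplacian.

The gap is bounded below by a standard count. A set of $n\le N/2$ sites with at most $\epsilon n$ boundary edges contains at least $(1-\epsilon)n$ sites matched among themselves. Specifying the set by its boundary on the ring, we find that one exists with probability at most
$$2\,(eN/\epsilon n)^{\epsilon n}(e/\epsilon)^{\epsilon n}(n/N)^{(1-\epsilon)n/2}\le2(n/N)^{n/4}$$
for small $\epsilon$. The sum over $n$ tends to zero, and Cheeger's inequality gives $\lambda_2\ge\epsilon^2/6$. ∎

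From now on $0<p<1$, and $c,C$ denote positive constants independent of $N$. To *saturate* a site is to replace its link term by $G$, which can only raise heights. The *$A$-process* is Eq. 2 with the sites of $A$ saturated. We use it both with and without the slow PE, always with the same events and marks.

A *chain* from $x$ to $y$ is a time-ordered sequence of events that starts within distance 1 of $x$, moves by at most 1 at each event, and ends at $y$. The empty chain is allowed if $x=y$. Distances are always measured along the ring, or along $\mathbb Z$. The expected number of $n$-event chains from $x$ in $(0,T]$ is $(3T)^n/n!$, so an exponential moment gives
$$\mathbb P\Big(\text{some chain from $x$ in $(0,T]$ has }\textstyle\sum(1+G+D)\ge u\Big)\le e^{CT-cu}.\tag{3}$$
This bounds both the height gained along a chain and the distance it travels.

The *$A$-weight* of a chain is the sum of $1+G\,\mathbf 1_{i\in A}$ over its events. Let $L_A(x,y;T)$ be the largest $A$-weight of a chain from $x$ to $y$ in $(0,T]$, or $-\infty$ if there is none. For $A\subset\mathbb Z$, superadditivity defines
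$$v(A)=\lim_{T\to\infty}\frac{\mathbb E L_A(x,x;T)}T=\sup_T\frac{\mathbb E L_A(x,x;T)}T.$$
The limit does not depend on $x$, because two fixed sites are joined by chains in a long time interval with probability near one. Define $V(\sigma)$ in the same way from the *slow weight* $\sum(1+D\,\mathbf 1_{i=0})$, and set
$$v_k=\sup_{|A|\le k}v(A),\qquad v_\infty=v(\mathbb Z).$$
The thresholds of Theorem 1 will be the solutions of $V(\sigma_k)=v_k$.

We first control the fluctuations of these weights. The hitting-time martingale used below is due to Aldous [15] and was applied to homogeneous ballistic deposition by Sudijono [16].

**Lemma 1.** *Let $\kappa=1/200$.*

*(i) For large integers $T$, uniformly in $A$ and $x$, we have $\max_yL_A(x,y;T)\le v(A)T+T^{3/4}$ except with probability $e^{-T^\kappa}$.*

*(ii) For fixed $A,x,\epsilon>0$ and large $T$, we have $L_A(x,x;T)\ge(v(A)-\epsilon)T$ except with probability $e^{-cT}$.*

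*Both statements hold for the slow weight, with $V(\sigma)$ in place of $v(A)$.*

*Proof.* For (ii), concatenate optimal chains over periods of large fixed length and apply the lower-tail bound for sums of independent, identically distributed nonnegative variables.

For (i), Eq. 3 lets us confine chains to $I=[x-T^2,x+T^2]$. Fix $y,z\in I$ and $m=v(A)T+T^{3/4}$. The profile $g(s)=L_A(y,\cdot\,;s)$ is a monotone Markov process that increases in time. Let $\zeta$ be the first time that $g_z\ge m$. Put $f(g,u)=\mathbb E_g\min\{\zeta,u\}$, which decreases in $g$ and is 1-Lipschitz in $u$.

Take $K=\lceil T^{1/100}\rceil$ and $g_i^+=K+\max_{|j-i|\le K}g_j$. After one unit of time, a profile $g$ is at most $g^+$, except with probability $CT^2e^{-cK}$. After time $K^3$ it is at least $g^+$, provided each site has an event in each of $K$ periods of length $K^2$. Hence $0\le f(g,u)-f(g^+,u)\le K^3+1$ for $u\le2T$.

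The Doob martingale of $\zeta'=\min\{\zeta,2T\}$ therefore has unit-time increments of size at most $2K^3$, except with conditional probability $CT^2e^{-cK}$. They never exceed $2T$. Truncation and Azuma's inequality give
$$\mathbb P(|\zeta'-\mathbb E\zeta'|>T^{2/3})\le\eta:=\exp(-T^{1/150}).$$

Suppose that, with probability greater than $\eta$, the interval $(0,T]$ contains a chain of weight at least $m$ whose first event is at $y$ and whose last is at $z$. Then $\zeta\le T':=T+2T^{2/3}$ with probability at least $1-\eta$. By time reversal, the same holds with $y$ and $z$ exchanged. Concatenating the two chains gives
$$2m(1-2\eta)\le\mathbb E L_A(y,y;2T')\le2v(A)T',$$
which is false for large $T$. A union bound over $y,z$ proves (i). ∎

Next we show that the thresholds are distinct, by a detour argument in the spirit of van den Berg and Kesten [17].

**Lemma 2.** *The sequence $v_k$ increases to $v_\infty>v_0$, and $v_{k+1}>v_k$ whenever $v_k>v_0$. The function $V$ is continuous and nonincreasing, with $V(1)=v_0$ and $V(\sigma)\ge1/\sigma$. It is strictly decreasing where $V>v_0$.*

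*Proof.* Monotone convergence at fixed $T$ gives $v_k\to v_\infty$. Adding the marks to a chain that is optimal for $A=\emptyset$ gives $v_\infty\ge v_0/(1-p)$.

Let $|A|\le k$ and $v(A)\ge v_0+2\eta$, with $\eta>0$. Choose an optimal chain $\gamma$ for $L_A(0,0;T)$ without looking at the marks outside $A$. For large $T$, its marks on $A$ have expected sum at least $\eta T$. For $a\in A$, let $a'$ be the first site to the right of $a$ outside $A$.

Divide time into periods of length $K$. Call a period *regular* for $a$ if each of its subintervals of length $\sqrt K$ contains a chain from $a$ to $a$ through $a'$, and no chain from $a$ within it has $A$-weight above $CK$. This has probability tending to one as $K\to\infty$, uniformly in $A$. Call it *useful* if, in addition, it contains two events of $\gamma$ at $a$ that are more than $\sqrt K$ apart.

Periods that are not useful contribute $o(K)$ each, in expectation, to the marks of $\gamma$ at $a$. A useful period contributes at most $CK$. Thus, for a suitable $K=K(k,\eta,p)$, some $a$ has at least $\eta T/(2CKk)$ useful periods on average. In each of them, choose a detour through $a'$ between the two events. Its mark at $a'$ exceeds $CK$ with probability at least $p^{CK+1}$, and taking the detour then gains weight. Consequently $v(A\cup\{a'\})\ge v(A)+c(k,\eta,p)$ for some $a$. Choosing $A$ nearly optimal gives $v_{k+1}>v_k$.

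Finally, for $\sigma'<\sigma$ we can write $D'=D+\xi$, where $\xi\ge0$ is independent of $D$ and has mean $1/\sigma'-1/\sigma$. This gives monotonicity and continuity. If $V(\sigma)>v_0$, an optimal chain has on average at least $cT$ events at 0, and each gains $\xi$. This gives strictness. The chain that stays at 0 gives $V\ge1/\sigma$. ∎

We now show that, without the slow PE, the heights grow strictly more slowly than if every site were saturated. Only the lower end of a link receives a link term. However, the chains that determine the growth might manage to visit only lower ends, and we must exclude this for every configuration.

Choose a large absolute constant $b$, and then a large integer $T=T(p)$, both independent of $N$. Put
$$\delta=T^{-\kappa/4},\qquad\theta=T^{\kappa/2-1}.$$
The *window* at $y$ is $\{y,\dots,y+b-1\}$, and $\bar f(y)$ denotes the maximum of a function $f$ over it. The window is *covered* if at least $b-4$ of its sites $z$ satisfy $h_{r(z)}>\bar h(y)$. The next proof uses a container construction, an idea going back to Kleitman and Winston [18].

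**Lemma 3.** *For almost all matchings, the following holds for every $h\in\mathbb Z^N$ and every $B:\mathbb Z\to\mathbb Z\cup\{-\infty\}$ that is finite on a nonempty subset of $[-T^2,T^2]$ and nowhere else. Put*
$$u_x=\max_y[\bar h(y)+\bar B(y-x)],$$
*and call $x$ open if some maximizing window is not covered. Then*
$$\sum_{x\ \mathrm{open}}e^{\theta u_x}\ge\frac\delta2\sum_xe^{\theta u_x}.$$

*Proof.* Let $R=2T^2$, and fix a nested family of nonempty subsets of $[-R,R]$. It has at most $2R+1$ members. Take $n\le\delta N$ distinct translates of members whose union $X$ has size at most $\delta N$, and take a member $\Lambda$. The associated *container* is
$$\mathcal C=\{y:|(y+\Lambda)\cap X|\ge|\Lambda|/2\}.$$
Double counting gives $|\mathcal C|\le2|X|$. Hence $2|\mathcal C|/N\le\rho:=\min\{4\delta,12Rn/N\}$. We claim that almost all matchings satisfy the following for every container.

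(∗) At most $n/12$ disjoint windows each have $b-4$ sites with partners in $\mathcal C$.

Let $n\ge1$ and $m=\lfloor n/12\rfloor+1$. Both $R$ and $N/n$ are bounded by absolute powers of $1/\rho$. The number of choices of the container, of $m$ windows, and of the sites in them is therefore at most
$$(2R+1)\big(e(2R+1)N/n\big)^n(eN/m)^m2^{bm}\le\rho^{-C_1m}2^{bm},$$
with $C_1$ absolute. Reveal the partners of the chosen sites one at a time. At least half of the sites need a fresh draw, so all partners lie in $\mathcal C$ with probability at most $\rho^{(b-4)m/2}$. For $b$ and then $T$ large, the product is at most $\rho^m$. Its sum over $n$ tends to zero by dominated convergence. The number of nested families is independent of $N$, so (∗) follows.

Now let $U_j=\{x:u_x\ge j\}$, and fix $j$ with $|U_j|\le\delta N$. The sets $\Lambda(a)=\{z:\bar B(-z)\ge j-a\}$ increase with $a$ and are unions of intervals of length $b$. Moreover,
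$$U_j=\bigcup_y\big(y+\Lambda(\bar h(y))\big).$$
Run through the integers $a$ with $\Lambda(a)\ne\emptyset$ in decreasing order. At stage $a$, keep selecting translates $y+\Lambda(a)$ with $\bar h(y)\ge a$, as long as some such translate has less than half of its points in the union already selected. Let $n(a)$ be the total number selected by the end of stage $a$. The sizes of all selected translates sum to at most $2|U_j|$. Also, $\{y:\bar h(y)\ge a\}$ lies in a container built from $n(a)$ translates.

Next run through the covered windows in decreasing order of $\bar h$, retaining each one that is disjoint from those already retained. By (∗), at most $n(a)/12$ retained windows have $\bar h(y)+1\ge a$. Every covered window is within distance $b$ of a retained one that is at least as high. Thickening $\Lambda(a)$ by $b$ at most triples its size. Summation by parts therefore gives
$$\Big|\bigcup_{y\ \mathrm{covered}}\big(y+\Lambda(\bar h(y)+1)\big)\Big|\le3\sum_a\big(|\Lambda(a)|-|\Lambda(a-1)|\big)\frac{n(a)}{12}\le\frac{|U_j|}2.$$

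The set on the left contains every $x\in U_{j-1}$ that is not open. Thus at least half of $U_{j-1}$ is open whenever $|U_j|\le\delta N$. For the least such $j$, this gives more than $\delta N/2$ open sites, and they belong to all the lower level sets as well. At least a fraction $\delta/2$ of every level set is therefore open. Summing over levels proves the lemma. ∎

Call a set *sparse* if it has at most two points in each window, and write $M(s)=\max_ih_i(s)$.

**Lemma 4.** *There is $v_*=v_*(p)\in[v_0,v_\infty)$ with the following property. For almost all matchings, every sparse $A$, and all initial heights, the $A$-process without the slow PE satisfies*
$$\mathbb P\big(M(s)>M(0)+v_*s+u\text{ for some }s\ge0\big)\le CNe^{-\theta u}.$$

*Proof.* Let $Z=e^{\theta v_\infty T}\sum_xe^{\theta h_x(0)}$. It suffices to prove
$$\mathbb E\sum_xe^{\theta h_x(T)}\le Z/2.\tag{4}$$
The maximal inequality for supermartingales then gives the lemma with $v_*=\max\{v_0,\,v_\infty-(\log2)/(\theta T)\}$. A first-moment bound shows that, for almost all matchings, no window contains three sites that are each within $4T^2$ of their partners. Assume this and the conclusion of Lemma 3.

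We interpolate in the manner of Lindeberg. For $n=0,\dots,T$, run the $A$-process until time $n$ and saturate every site afterwards. The height at $x$ at time $T$ is
$$Y_x(n)=\max_y[h_y(n)+B_x(y)],$$
where $B_x(y)$ is the largest fully saturated weight of a chain from $y$ to $x$ in $(n,T]$. Both $Y_x(n)$ and $\Psi(n)=\sum_x\mathbb Ee^{\theta Y_x(n)}$ are nonincreasing in $n$. Since $\theta T^{3/4}\le1$ and $\theta T=T^{\kappa/2}$, Lemma 1(i) and Eq. 3 give
$$\sum_x\big(\mathbb Ee^{2\theta Y_x(0)}\big)^{1/2}\le T^2Z.\tag{5}$$

Fix $n<T$, and call a site *empty* if it has no event in $(n,n+1]$. Let $E_x$ be the event that both of the following hold:

- All chains in $(n,T]$ ending at $x$ start and stay within $T^2$ of $x$.
- Every stretch of $\lceil\log^2T\rceil$ sites within $2T^2$ of $x$ contains an empty site and has at most $\log^3T$ events in $(n,n+1]$.

Then $\mathbb P(E_x^c)\le T^{-100}$. The joint law of $B_x(x+\cdot)$ and $\mathbf 1_{E_x}$ does not depend on $x$, and they are independent of $h(n)$. By linearity of expectation we may use one copy of them for all $x$. Lemma 3, the inequality $u_x\ge Y_x(n)$, and Eq. 5 with Cauchy-Schwarz yield
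$$\sum_x\mathbb E\big[e^{\theta u_x};E_x,\ x\text{ open}\big]\ge\frac\delta2\big(\Psi(n)-T^{-48}Z\big).\tag{6}$$

On the event in Eq. 6, choose by a fixed rule an uncovered maximizing window $\Omega$. Choose also a site $z\in\Omega\setminus A$ whose partner is more than $4T^2$ away and has $h_{r(z)}(n)\le\max_\Omega h(n)$. This is possible because five sites satisfy the height condition and at most four are excluded. Independently of $h(n)$ and of the later events within $2T^2$ of $x$, the site $r(z)$ is empty with probability $1/e$. Suppose that it is.

Let $J\supset\Omega$ be the interval strictly between the nearest empty sites on either side of $\Omega$. Its $\nu\le3\log^3T$ events in $(n,n+1]$ form, in time order, a word of sites and marks. A given word has probability $e^{-|J|}/\nu!$ times the probability of its marks. Prefix to the word three sweeps through $\Omega$, rightward, leftward, and rightward, with all marks $G=1$. This multiplies its probability by at least $[p(1-p)/(\nu+3b)]^{3b}$.

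After the first sweep, each inserted event is built on the preceding one, in both dynamics. In the second sweep the event at $z$ has link term 0 in the $A$-process and 1 in the saturated process. This deficit persists, so the third sweep leaves every height in $\Omega$ at least 1 lower in the $A$-process. In the saturated process those heights all exceed $\max_\Omega h(n)$. Hence, whatever the exact event times, the modified configuration has
$$Y_x(n)\ge u_x+1,\qquad Y_x(n+1)\le Y_x(n)-1,$$
where $u_x$ is the original value. In particular, $e^{\theta Y_x(n)}-e^{\theta Y_x(n+1)}\ge\theta e^{\theta u_x}$.

Every optimal chain for the new $Y_x(n)$ begins with an inserted event. The modified configuration thus determines $\Omega$ up to $b+2$ choices, and $\Omega$ determines $J$ and the original word. With Eq. 6, we obtain
$$\Psi(n)-\Psi(n+1)\ge\theta\delta(\log T)^{-10b}\big(\Psi(n)-T^{-48}Z\big).$$
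If Eq. 4 failed, we would have $\Psi(n)>Z/2$ for all $n$. Since $\theta\delta T=T^{\kappa/4}$, it would follow that
$$\Psi(T)\le T^2Z\exp\big[-\tfrac12T^{\kappa/4}(\log T)^{-10b}\big]<Z/2,$$
a contradiction. ∎

We can now define the staircase. Let $k_0$ be the least $k$ with $v_{k-1}>v_*$. For $k_0-1\le k\le\infty$, let $\sigma_k$ solve $V(\sigma_k)=v_k$. By Lemma 2 these speeds are unique, are less than 1, and decrease strictly to $\sigma_\infty>0$. Writing $V=V(\sigma)$, the hypothesis of Theorem 1 becomes
$$v_*<v_{k-1}<V<v_k,\qquad\text{or}\qquad V>v_\infty\ \text{ if }k=\infty.$$
For $k=\infty$, read $v_{k-1}$ as $v_\infty$. Fix $\epsilon>0$ small compared with these gaps.

Put $\ell=\lceil(\log N)^{8/\kappa}\rceil$ and $\lambda=2\ell^2$. A probability is *overwhelming* if it is $1-O(N^{-j})$ for every $j$. Let $W=[-m,m]$, where $m=\lfloor N/4\rfloor$ if $k=\infty$, and otherwise
$$m=\Big\lfloor\frac{N^{1-1/k}}{q\log N}\Big\rfloor,\qquad q=(3\lambda)^{k+1}.$$
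The next lemma expresses that $W$ is too short to create a second bottleneck, even indirectly.

**Lemma 5.** *Let $k<\infty$. For almost all matchings there is a set $A\supset r(W)$ such that (i) at most $k-1$ points of $A$ lie within $\lambda$ of any site, and (ii) $r(y)\in A$ whenever two points of $A\setminus\{y\}$ lie within $\lambda$ of $y$.*

*Proof.* A *route* is a sequence $y_1,\dots,y_j$ with $j\le k$ and $0<|y_{i+1}-r(y_i)|\le\lambda$. It is *successful* if $r(y_j)\in W$. We first show that, for every $x$, fewer than $k$ successful routes start within $\lambda$ of $x$.

Exploring all routes that start there reveals at most $q$ links. The *seen* sites are $x$, the sites queried, and their partners. A *collision* occurs if a new partner falls within $2\lambda$ of a site already seen. Without collisions, distinct routes end at distinct freshly drawn partners. In that case $k$ successes have probability at most $(Cqm/N)^k=o(1/N)$.

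If there is any success, then either $x$ or a noncolliding partner lies within $4q\lambda$ of $W$. Each draw collides with probability at most $Cq\lambda/N$, and falls that close to $W$ with probability at most $Cm/N$. The probability of both a collision and a success, summed over $x$, is therefore $O(q^3\lambda m/N)=o(1)$. This proves the claim.

Set $A_0=\emptyset$. Let $A_{j+1}$ consist of $r(W)$ and all $r(y)$ for which two points of $A_j\setminus\{y\}$ lie within $\lambda$ of $y$. These sets increase. For $j\ge1$, each point of $A_{j+1}\setminus A_j$ arises from two points of $A_j$, at least one of which is not in $A_{j-1}$. By induction, for $j\le k$, each point of $A_j\setminus A_{j-1}$ starts at least $j$ successful routes of length at most $j$. Hence $A_k=A_{k-1}$, and this set satisfies (i) and (ii). ∎

From now on $A$ is this set, or the whole ring if $k=\infty$. Let $\Gamma=M-h_0$.

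**Lemma 6.** *For almost all matchings, uniformly in the initial heights, the following hold with overwhelming probability.*

*(i) The $A$-process without the slow PE has $M(\ell)\le M(0)+(v_{k-1}+\epsilon)\ell$.*

*(ii) The process of Eq. 2 has $M(\ell)\le M(0)+(V+\epsilon)\ell$ and $\Gamma(\ell)\le\max\{\Gamma(0)-\epsilon\ell,\ C\ell\}$.*

*Proof.* Normalize $M(0)=0$. Apply Lemma 1(i) on integer intervals of length between $\sqrt\ell$ and $2\ell$. With overwhelming probability, the weight of every chain in $(s',s]\subset(0,\ell]$ is at most its growth rate times $s-s'$, plus $C\ell^{3/4}$. We may also assume that these chains travel less than $\ell^2/2$ and that every $D$ is less than $\log^2N$. This already proves (i) for $k=\infty$.

Say that a site is *reached* from a set $Q$ once it lies in $Q$ or at the end of a chain from $Q$. We use the following observation.

(†) Suppose that two processes have the same initial heights and the same rules outside $Q$. Suppose also that a set $P$ contains all reached sites, and that $r(P)\setminus Q$ is saturated. Then the processes agree at all unreached sites.

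Indeed, an event that leaves its site unreached reads only unreached neighbors, and its site is either saturated or has a partner outside $P$.

For (i) with $k<\infty$, let $Q$ be the union of the windows containing at least three points of $A$, and let $P$ be its $\ell^2$-neighborhood. Then $A\setminus Q$ is sparse, and $r(P)\subset A$ by Lemma 5(ii). Comparison with the $(A\setminus Q)$-process, using (†) and Lemma 4, gives
$$h_y(s)\le v_*s+\log^2N\qquad\text{for unreached }y\text{ and }s\le\ell.\tag{7}$$

If $y$ is reached by time $\ell$, trace its height backward through the sites attaining $H$ in Eq. 2. This produces a chain within $P$. Cut the chain at the last event at an unsaturated site with a positive link term, or at time 0 if there is none, and call this time $s'$. An unsaturated site has its partner outside $P$, and a positive link term leaves the new height at most $h_{r(i)}+1+D$. Therefore
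$$h_y(\ell)\le v_*s'+3\log^2N+(\text{weight of the chain after }s').\tag{8}$$
At most $k-1$ points of $A$ are within reach of the remaining chain. Its $A$-weight is thus at most $v_{k-1}(\ell-s')+C\ell^{3/4}$, which proves (i).

For (ii), take $Q=\{0\}$ and $P=[-\ell^2,\ell^2]$. For almost all matchings, $r(P)$ is sparse and disjoint from $P$. The process of Eq. 2 lies below the $r(P)$-process with the slow PE. By (†), the latter agrees at unreached sites with the $r(P)$-process without it. Thus Eq. 7 holds again, and so does Eq. 8, now with the slow weight. This gives the bound on $M(\ell)$.

If the remaining chain has an event at 0, then $h_y(\ell)\le h_0(\ell)+C\ell$. If it does not, then $h_y(\ell)\le v_*\ell+C\ell^{3/4}$. Since $h_0(\ell)\ge h_0(0)+(V-\epsilon)\ell$ by Lemma 1(ii), the bound on $\Gamma$ follows. ∎

*Proof of Theorem 1: lower bounds.* Restart the process when $M$ first reaches or exceeds $t-N^4$. The maximum spends mean time at most 1 at each level, and its jumps are at most $1+G+D$. With overwhelming probability the overshoot is therefore below $N^4/2$. After shifting time and heights, we may assume that $M(0)=0$ and $N^4/2\le t\le N^4$, with otherwise arbitrary initial heights.

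We work up to time $N^5$, divided into periods of length $\ell$, and take a union bound over periods and sites. With overwhelming probability, no site goes without an event for time $\log^2N$. Heights then spread around the ring within time $N\log^2N$, after which $M-\min_ih_i\le CN\log^2N$. Lemmas 1 and 6 give, for $N^2\le s\le s'\le N^5$,
$$\begin{aligned}M(s')-M(s)&\le(V+\epsilon)(s'-s)+C\ell,\\ h_0(s')-h_0(s)&\ge(V-\epsilon)(s'-s)-C\ell,\\ M(s)-h_0(s)&\le C\ell.\end{aligned}\tag{9}$$
In particular, $s_1=\tau_0(t)$ is of order $N^4$, and $\tau_y(t)\ge s_1-C\ell$ for every $y$.

Let $S$ be the multiple of $\ell$ nearest to $m/\ell$. By Eq. 3, chains from 0 stay in $W$ for time $S$. Saturate $A$ during $(s-S,s]$, where $s\ge2N^2$ is a multiple of $\ell$. By (†) with $Q=\{0\}$ and $P=W$, removing the slow PE then changes nothing outside $W$. Lemma 6(i) and Eq. 9 give
$$h_y(s)\le M(s-S)+(v_{k-1}+\epsilon)S\le h_0(s)-cS\qquad(y\notin W).$$
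For a small constant $c'>0$, take $s$ just above $s_1+c'S$. By Eq. 9 the right side is at most $t$. Thus $\tau_y(t)\ge\tau_0(t)+c'S$ for all $y\notin W$, which is the lower bound on $\Delta$.

Neighboring virtual times differ by at most $\log^2N$. Hence at least $cS/\log^2N$ sites have $\tau_i(t)\le\tau_0(t)+c'S/2$. Since $w^2=N^{-2}\sum_{i<j}(\tau_i-\tau_j)^2$, we obtain $w^2\ge cS^3/(N\log^2N)$, as required. ∎

For $k=\infty$, the bound on neighboring virtual times also gives the upper bound in Eq. 1. For finite $k$, we must show that new bottlenecks appear as soon as the lagging interval is somewhat longer than $N^{1-1/k}$.

Choose a set $F\subset\mathbb Z$ with $0\in F$ and $|F|=k$, and a number $v'$ with $V+\epsilon<v'<v(F)$. Divide the ring into $n=\lfloor(N/\log^2N)^{1/k}\rfloor$ arcs of nearly equal length. A union $X$ of arcs *feeds* an arc outside $X$ if that arc contains a translate of $F$ whose partners all lie in $X$.

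**Lemma 7.** *For almost all matchings, every union of $j$ arcs feeds more than $j$ other arcs if $1\le j<n/4$, and feeds all other arcs if $j\ge n/4$.*

*Proof.* Let $X'$ be a union of arcs disjoint from $X$. Test $c|X'|$ translates of $F$ in $X'$, each time choosing one whose sites are still unmatched, and revealing at most $N/100$ links in all. A binomial bound shows that half of $X$ is used up with probability at most $e^{-|X|}$. Until that happens, each test succeeds with probability at least $(|X|/3N)^k$. Thus $X$ feeds no arc of $X'$ with probability at most
$$\exp[-c|X'|(j/n)^k]+e^{-|X|}.$$
For $j<n/4$, a failure provides one of at most $(n+1)^{2j}$ pairs with $|X'|\ge N/3$, and each has probability at most $2e^{-cj\log^2N}$. For $j\ge n/4$, take $X'$ to be a single arc. There are at most $n2^n$ pairs, and each has probability at most $2e^{-cN/n}$, where $N/n\ge n\log^2N$. Both union bounds tend to zero. ∎

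*Proof of Theorem 1: upper bound.* Let $s_0$ be the multiple of $\ell$ nearest to $s_1-N^2$, and put
$$\beta(s)=t+1-v'(s_1-s)_+.$$
Say that $y$ has *delay* $a\ge0$ if $h_y(s)\ge\beta(s-a)$ for all $s\in[s_0,N^5]$. For $a\le N^2$ this implies $\tau_y(t)\le s_1+a$.

Because $v'>V+\epsilon$, Eq. 9 shows that site 0 has delay $C\ell$. With the bound on $M-\min_ih_i$, it also shows that all heights at time $s_0$ are at least $\beta(s_0)$. If a site has delay $a$, its ring neighbors then have delay $a+\log^2N$.

Suppose that all partners of $x+F$ have delay $a$. By Lemma 1(ii), we may assume that every period $(s,s+\ell]$ contains a chain from $x$ to $x$ with $(x+F)$-weight at least $v'\ell$. Each event of this chain on $x+F$ either collects its full mark $G$ or ends above its partner. Hence
$$h_x(s+\ell)\ge\min\{\beta(s-a),\ h_x(s)+v'\ell\}.$$
By induction, $h_x(s)\ge\beta(s-a-\ell)$ at multiples of $\ell$, so $x$ has delay $a+2\ell$.

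It follows that if all sites of $X$ have delay $a$, then all sites of the arcs fed by $X$ have delay $a+C(N/n)\log^2N$. Start from the arc containing 0. By Lemma 7, every arc is included after $O(\log N)$ rounds. Together with $\tau_y(t)\ge s_1-C\ell$, this gives
$$\Delta(t)\le C(N/n)\log^3N\le N^{1-1/k}(\log N)^{C}.\qquad∎$$

The transitions cannot be seen in the throughput. By Lemmas 1(ii) and 6(ii), the mean progress rate tends to $1/V(\sigma)$ as $N\to\infty$ in every regime of Theorem 1, and this function is continuous across all the thresholds. What jumps is the exponent of the span of virtual time over which data must be stored. Theorem 2 shows that checking the links at every attempt differs in kind from checking them at most attempts: for any $p<1$, a sufficiently slow PE makes the width diverge.

Several questions remain open. We have not estimated $k_0$ or the system sizes at which the steps become visible. Theorem 1 does not cover the thresholds themselves, or speeds above $\sigma_{k_0-1}$, which include the identical PEs of [4]. For $w^2$ we have only the lower bound in Eq. 1 and the upper bound $\Delta^2$. We expect the lower bound to be sharp, which would give roughness exponents $\alpha=1-3/(2k)$, but we have not proved this.

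**References and Notes**

1. R. M. Fujimoto, *Commun. ACM* **33** (10), 30 (1990).
2. B. D. Lubachevsky, *Complex Syst.* **1**, 1099 (1987).
3. G. Korniss, Z. Toroczkai, M. A. Novotny, P. A. Rikvold, *Phys. Rev. Lett.* **84**, 1351 (2000).
4. G. Korniss, M. A. Novotny, H. Guclu, Z. Toroczkai, P. A. Rikvold, *Science* **299**, 677 (2003).
5. H. Guclu, G. Korniss, M. A. Novotny, Z. Toroczkai, Z. Rácz, *Phys. Rev. E* **73**, 066115 (2006).
6. H. Guclu, G. Korniss, *Phys. Rev. E* **69**, 065104(R) (2004).
7. B. Kozma, M. B. Hastings, G. Korniss, *Phys. Rev. Lett.* **92**, 108701 (2004).
8. L. Ziganurova, L. N. Shchur, *Phys. Rev. E* **98**, 022218 (2018).
9. A. G. Greenberg, S. Shenker, A. L. Stolyar, *Perform. Eval. Rev.* **24**, 91 (1996).
10. D. E. Wolf, L.-H. Tang, *Phys. Rev. Lett.* **65**, 1591 (1990).
11. R. Basu, V. Sidoravicius, A. Sly, arXiv:1408.3464 (2014).
12. D. Eckles, E. Mossel, M. A. Rahimian, S. Sen, arXiv:1810.03579 (2018).
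13. R. Atar, S. Athreya, M. Kang, *Electron. Commun. Probab.* **6**, 31 (2001).
14. M. D. Penrose, *J. Stat. Phys.* **131**, 247 (2008).
15. D. J. Aldous, *ALEA Lat. Am. J. Probab. Math. Stat.* **13**, 925 (2016).
16. T. Sudijono, arXiv:2609.24056 (2026).
17. J. van den Berg, H. Kesten, *Ann. Appl. Probab.* **3**, 56 (1993).
18. D. J. Kleitman, K. J. Winston, *Discrete Math.* **41**, 167 (1982).
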